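# Two owners per data point: asynchronous kernel ridgeless regression with local preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed kernel regression it is natural for each processor to precondition with its own data and to write only its own coefficients. With one owner per data point, this can be arbitrarily slow. We show that two owners are enough.

Let $K$ be any $n\times n$ kernel matrix whose ridge leverage scores at level $\lambda$ are at most $d/n$. Partition the data twice, independently at random, into blocks of size of order $\varepsilon^{-2}d\log n$. With high probability, the average of the two block-diagonal local inverses approximates $(K+\lambda I)^{-1}$ within a factor $2+O(\varepsilon)$. For this construction the factor 2 and the order $d\log n$ are sharp. There also exist two partitions that need no logarithm.

From this we obtain a lock-free algorithm with non-overlapping writes that converges linearly to the minimum norm interpolator. For delays up to $d$, it matches up to constants the bound for serial SGD with the exact global preconditioner. This guarantee assumes that processors have comparable speeds, that the schedule does not depend on the sampled points, and that each update is read whole or not at all.

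## 1 Introduction

Consider data $(x_i,y_i)_{i=1}^n$ and a kernel $k$ with RKHS $\mathcal H$ and kernel matrix $K$. Assume that $y\in\operatorname{range}(K)$, and let $\mu$ be the smallest nonzero eigenvalue of $K$. The goal is to compute

$$f^*=\operatorname*{argmin}_{f\in\mathcal H}\|f\|_{\mathcal H}\quad\text{subject to}\quad \mathcal L(f):=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2=0.$$

The largest eigenvalues of $K$ limit how much of this computation can be done in parallel. EigenPro [14] flattens them to a level $\lambda$ with a preconditioner. The relevant measure of size at that level is any number $d\ge1$ such that

$$[K(K+\lambda I)^{-1}]_{ii}\le d/n\qquad\text{for all } i. \tag{1}$$

If $K_{ii}\le1$, then $d=\max(1,n/\lambda)$ always works. When the spectrum decays quickly, $d$ can be much smaller.

Giri, Belkin and Pandit [8] proposed AsyncEigenPro. It splits the data among processors, and each processor builds its own preconditioner and writes only its own coefficients. Their analysis uses a single preconditioner for all processors, and it has an error floor caused by delays. We ask whether preconditioners that are built and applied locally can replace a global one all the way to interpolation.

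### 1.1 Main contributions

**One owner fails.** On a matrix with a single large eigenvalue, every symmetric positive definite local preconditioner leaves an unbounded condition number. So does the nonsymmetric preconditioner of AsyncEigenPro (Proposition 1).

**Two owners suffice.** Under (1), two random partitions with blocks of size $O(d\log n)$ approximate $(K+\lambda I)^{-1}$ spectrally within a constant factor (Theorem 1). This is the sample size at which a shared, uniformly sampled Nyström approximation is known to work [2]. We also prove, non-constructively, that blocks of the optimal size $O(d)$ are enough.

**Asynchronous convergence.** Under the scheduling assumptions of Definition 1, with delay $\tau$, our algorithm reaches relative error $\zeta$ in $O(\max(d,\tau)(1+\lambda/\mu)\log(1/\zeta))$ single-sample updates (Theorem 2). There is no error floor, and delays up to $d$ cost only a constant factor.

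These results remove the shared preconditioner. They do not lower the serial operation count of Nyström preconditioning.

Table 1: Preconditioning with inverses of principal blocks

| | Blocks containing a given point | Effect of large eigenvalues |
|---|---|---|
| One fixed partition [8, 22] | 1 | can persist |
| Fresh blocks at each step [6, 19] | grows with time | removed |
| Stored pool of blocks [6] | at least logarithmic | removed |
| This paper, under (1) | 2 | removed |

### 1.2 Prior work

**Fixed and fresh blocks.** Tu et al. [22] showed that block Gauss–Seidel on a fixed partition can be much slower than with fresh random blocks. The matrix in Proposition 1 is theirs, up to scaling. Repartitioning is also the remedy in [17], and ASkotch [19] uses fresh blocks for kernel regression. The closest result to Theorem 1 is the block memoization of Dereziński, Needell, Rebrova and Yang [6]. They approximate the expected block projection by a pool of independent blocks, which covers each index at least logarithmically often. We use instead the fact that different partitions fail in nearly orthogonal directions. BLOKS [23] studies sketched block Jacobi preconditioners for the Nyström system.

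**Distributed kernel regression.** Divide and conquer [26] averages local solutions once. The methods of [12, 24] iterate, but they apply every local inverse to the global gradient, which must first be assembled. In our algorithm a processor preconditions only the residuals that it computes.

**Overlapping data.** Overlap is classical in subspace correction [25], and it was used for collaborative kernel regression in [18]. Placing items on the edges of an expander goes back to Tanner codes [20], and is used against stragglers in gradient coding [9]. Our logarithm-free partitions combine two-lifts [3] with a form [10] of the Kadison–Singer theorem [16].

**Asynchronous analysis.** Asynchronous Gauss–Seidel and coordinate descent are analyzed in [1, 4, 5]. The number of processors allowed in [1, 5] is governed by row norms of the matrix, and is $O(1)$ when kernel entries have constant size. We use perturbed iterates [15] and label updates after their reads [11].

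## 2 EigenPro with local preconditioners

### 2.1 Background

Let $\phi_i=k(x_i,\cdot)$. All operators act on $\mathcal H_n=\operatorname{span}\{\phi_i\}$. Write $\Phi f=(f(x_i))_i$ and $C=\Phi^\top\Phi$, and let $\Phi_B$ and $C_B$ be the same objects for a subset $B$ of the data.

Our benchmark is SGD with the exact preconditioner $\lambda(C+\lambda)^{-1}$, a smooth form of the EigenPro preconditioner. This is plain SGD for the kernel matrix $\lambda K(K+\lambda I)^{-1}$. With batch size $m$, the analysis of [13] gives relative error $\zeta$ after

$$O\big(\max(d,m)\,(1+\lambda/\mu)\log(1/\zeta)\big) \tag{2}$$

samples, in the norm

$$\|f\|_*^2=\|f\|_{\mathcal H}^2+\lambda^{-1}\|f\|_C^2,\qquad \|f\|_C^2=\sum_i f(x_i)^2 .$$

Thus $d$ plays the role of the critical batch size.

### 2.2 One owner per data point

Suppose that $G$ processors own disjoint shards of equal size. Let them act synchronously, or one at a time in uniformly random order without delay. The mean error of the coefficients is then multiplied at each step by $I-\eta'PK$, where $P$ is block diagonal and $\eta'$ is a rescaled step size.

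**Proposition 1 (One owner).** *Let $K=\mu I+(1-\mu)\mathbf 1\mathbf 1^\top$ with $0<\mu<1$, and let $G\ge2$. Then $PK$ has two positive eigenvalues with ratio at least $\kappa$ in each of the following cases.*

1. *$P$ is any symmetric positive definite matrix that is block diagonal with respect to the shards, and $\kappa=1+2(1-\mu)n/(G\mu)$.*
2. *$P$ is the preconditioner of AsyncEigenPro, with $s_0$ Nyström points per shard and rank $q$, where $1\le q<s_0\le n/G-2$, and $\kappa=1+(1-\mu)s_0/\mu$.*

*In both cases the mean iteration has spectral radius at least $1-2/\kappa$ for every step size.*

Proof in Appendix A.4. Case 1 is a classical sign-flip argument (see [7]). Case 2 shows that the zero-delay rate stated in [8, Theorem 1] cannot hold in general once processors have different preconditioners.

The obstruction is a residual that equals a different smooth function on each shard. Every processor sees it as smooth and damps it, although globally it is rough and needs no damping.

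### 2.3 Two owners per data point

Take $R\ge2$ partitions $a_1,\dots,a_R:[n]\to[N]$, and put $s=n/N$. Define

$$A=K+\lambda I,\qquad D_j=\operatorname{blockdiag}_{B\in a_j}\big(NK_{BB}+\lambda I\big),\qquad M=\frac1R\sum_{j=1}^RD_j^{-1}.$$

Each block of $D_j^{-1}$ is computed from that block's data alone. The vector $D_j^{-1}y$ is the divide and conquer estimator of [26].

**Theorem 1 (Two partitions approximate the inverse).** *Let $K$ be positive semidefinite and satisfy (1), and let $0<\varepsilon\le1/4$. Consider two cases.*

*(a) In each partition every point is assigned to a uniformly random block, all independently, and $s\ge36\,d\,\varepsilon^{-2}\log(4R^2n^2/\delta)$.*

*(b) $R=2$, $N$ is a power of two, and $s\ge5\cdot10^4\,d\,\varepsilon^{-2}$.*

*The following holds with probability at least $1-\delta$ in case (a), and for some pair of partitions in case (b). Every block has size between $(1-\varepsilon)s$ and $(1+\varepsilon)s$, and*

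$$\Big(1-\frac1R\Big)(1-2\varepsilon)\,A^{-1}\ \preceq\ M\ \preceq\ A^{-1}, \tag{3}$$

$$\big\|(I-D_1^{-1}A)(I-D_2^{-1}A)\big\|_A\le2\varepsilon . \tag{4}$$

*Here $\|\cdot\|_A$ is the operator norm induced by $\sqrt{u^\top Au}$.*

Proof in Appendix A.1.

**Remark 1 (Synchronous solvers).** By (4), two divide and conquer steps on the residual, one with each partition, reduce the error of ridge regression by a factor $2\varepsilon$. By (3), conjugate gradients with preconditioner $M$ solves the ridgeless problem in $O(\sqrt{1+\lambda/\mu}\,\log(1/\zeta))$ iterations.

For the matrix of Proposition 1, any $d>1$ satisfies (1) with $\lambda=\mu n/(d-1)$. With two owners, the condition number of $MK$ is then $O(n/(d-1))$, however small $\mu$ is.

**Remark 2 (Sharpness).** Appendix A.4 proves three facts about $M$ in the worst case over $K$.

- The constant $1-1/R$ in (3) cannot be increased.
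- Blocks of size at most $d$ give no positive constant in (3), however they are chosen.
- Two random partitions with $s=\frac1{10}d\log n$ give no positive constant either.

## 3 Asynchronous EigenPro with two owners

Each block $B$ of each partition has its own coefficient vector $\alpha_B\in\mathbb R^B$. The model is

$$f=\sum_B\sum_{i\in B}\alpha_{B,i}\,\phi_i .$$

The $RN$ blocks are distributed among the processors, and only the owner of $B$ writes $\alpha_B$. A data point therefore has $R$ coefficients, but no memory location has two writers.

**Algorithm 1** Two-owner asynchronous EigenPro

**Require:** data, level $\lambda$, partitions, step size $\eta$

`Setup`
**for** each processor **do in parallel**
&emsp;for each owned block $B$, set $\alpha_B\leftarrow0$ and store $W_B=\lambda(NK_{BB}+\lambda I)^{-1}$

`Iteration`
**for** each processor **do in parallel**, repeatedly
&emsp;$\hat f\leftarrow$ read all coefficient vectors from shared memory
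&emsp;draw $(B,i)$ uniformly from the pairs with $i\in B$ and $B$ owned
&emsp;$\alpha_B\leftarrow\alpha_B-\eta\,(\hat f(x_i)-y_i)\,W_Be_i$

In function space, an update adds $-\eta(\hat f(x_i)-y_i)P_B\phi_i$ to the model, where

$$P_B=\lambda(NC_B+\lambda)^{-1}.$$

This follows from the identity $P_B\Phi_B^\top=\Phi_B^\top W_B$. A mini-batch of size $m$ is a run of $m$ updates that share one read.

An update costs $n$ kernel evaluations and $O(Rn)$ arithmetic operations. In total, the setup takes $O(Rns^2)$ operations and $O(Rns)$ memory. It requires no communication once the data are in place.

## 4 Convergence

Number the updates $t=0,1,\dots$ in the order in which their reads finish. Let $f_t$ be the sum of the first $t$ updates. A *window* is a set $I_j=\{j\tau,\dots,(j+1)\tau-1\}$.

**Definition 1 (Balanced schedule).** A schedule is $(\tau,\rho)$-balanced if the following hold.

1. The processor that performs update $t$, and the set of earlier updates that it sees, do not depend on the sampled points.
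2. Update $t$ sees every update numbered below $t-\tau$, and an arbitrary subset of the other earlier updates. Each update is seen whole or not at all.
3. In a given window, let $w_B\tau/n$ be the expected number of draws of a given pair $(B,i)$. Then $w_B\le\rho$ for every block, and $w_B\ge1/\rho$ for all blocks of at least two partitions. These two partitions may change from window to window.

Condition 3 holds with a constant $\rho$ when processors hold comparable amounts of data and perform comparable numbers of updates per window. Their order may be arbitrary.

**Theorem 2 (Convergence to the interpolator).** *Take partitions as in Theorem 1 with $\varepsilon=1/4$, on its success event in case (a). Suppose that the schedule is $(\tau,\rho)$-balanced, and put $b=\max(d,\tau)$. There is $\gamma_0>0$, depending only on $R$ and $\rho$, with the following property. If $\eta=\gamma n/(\lambda b)$ with $0<\gamma\le\gamma_0$, then for every $T=J\tau$,*

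$$\mathbb E\|f_T-f^*\|_*^2\le5R\rho^2\exp\Big(-\frac{\gamma\,T}{5R\rho^3\,b\,(1+\lambda/\mu)}\Big)\|f^*\|_*^2, \tag{5}$$

$$\frac1J\sum_{j<J}\mathbb E\,\mathcal L(f_{j\tau})\le\frac{5R\rho^3\,b}{2\gamma\,nT}\big(\lambda\|f^*\|_{\mathcal H}^2+\|y\|^2\big). \tag{6}$$

Proof in Appendix A.2.

**Remark 3 (Behaviour with delay).** For fixed $R$ and $\rho$, the bound (5) is the benchmark (2) with the delay in place of the batch size. The bound (6) does not involve $\mu$.

**Remark 4 (Reads and stragglers).** A read may mix versions of different blocks, but not two versions of one block. Since each block has a single writer, this can be arranged with versioned buffers. It is a stronger requirement than in [8], and we prove nothing about reads torn within a block.

If each processor's blocks lie in one partition, Condition 3 allows any $R-2$ processors to be idle in each window. An update that cannot be written within the delay bound must be dropped.

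### 4.1 Choosing the hyperparameters

**Corollary 1 (Every bounded kernel).** *Let $K$ be nonsingular with $K_{ii}\le1$. Put $\lambda=n/\tau$, and use random partitions with $s\ge576\,\tau\log(4R^2n^2/\delta)$. With probability at least $1-\delta$ over the partitions, the following holds for every $(\tau,\rho)$-balanced schedule. Algorithm 1 with $\eta=\gamma_0$ reaches $\mathbb E\|f_T-f^*\|_*^2\le\zeta\|f^*\|_*^2$ after*

$$T=O_{R,\rho}\big((n/\mu)\log(2/\zeta)\big)$$

*updates, for any $0<\zeta<1$.*

*Proof.* We may take $d=\tau$ in (1). Since $\tau\le n$ and $\mu\le1$, we have $b(1+\lambda/\mu)=\tau+n/\mu\le2n/\mu$. Apply (5). ∎

This is the bound for serial SGD. Neither $\lambda$ nor $\eta$ requires an estimate of the spectrum.

### 4.2 Effect of the number of processors

Take $G$ processors of comparable speed with mini-batches of size $m$, so that $\tau=O(Gm)$. The number of updates in Corollary 1 does not depend on $G$, so the iteration phase has linear speedup.

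The price is a block size of order $Gm\log n$. Every processor must own a block, so the speedup holds up to $G$ of order $\sqrt{n/(m\log n)}$. For comparison, the critical batch size without preconditioning is of order $n/\|K\|$, which is constant for kernels with a dominant eigenvalue of order $n$.

## References

[1] H. Avron, A. Druinsky, A. Gupta. Revisiting asynchronous linear solvers: provable convergence rate through randomization. *J. ACM*, 2015.

[2] F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

[3] Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

[4] E. Carson, Y. Ma. Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis. arXiv:2609.15605, 2026.

[5] Y. K. Cheung, R. Cole, Y. Tao. Fully asynchronous stochastic coordinate descent: a tight lower bound on the parallelism achieving linear speedup. arXiv:1811.03254.

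[6] M. Dereziński, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. *SIAM J. Matrix Anal. Appl.*, 2025.

[7] S. Eisenstat, J. Lewis, M. Schultz. Optimal block diagonal scaling of block 2-cyclic matrices. *Linear Algebra Appl.*, 1982.

[8] V. Giri, M. Belkin, P. Pandit. Asynchronous kernel ridgeless regression. Manuscript, 2022.

[9] M. Glasgow, M. Wootters. Approximate gradient coding with optimal decoding. *IEEE J. Sel. Areas Inf. Theory*, 2021.

[10] R. Kyng, K. Luh, Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.

[11] R. Leblond, F. Pedregosa, S. Lacoste-Julien. ASAGA: asynchronous parallel SAGA. *AISTATS*, 2017.

[12] S.-B. Lin, D. Wang, D.-X. Zhou. Distributed kernel ridge regression with communications. *JMLR*, 2020.

[13] S. Ma, R. Bassily, M. Belkin. The power of interpolation. *ICML*, 2018.

[14] S. Ma, M. Belkin. Kernel machines that adapt to GPUs for effective large batch training. *MLSys*, 2019.

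[15] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.

[16] A. Marcus, D. Spielman, N. Srivastava. Interlacing families II. *Ann. Math.*, 2015.

[17] C. Mendler-Dünner, A. Lucchi. Randomized block-diagonal preconditioning for parallel learning. *ICML*, 2020.

[18] J. Predd, S. Kulkarni, H. V. Poor. A collaborative training algorithm for distributed learning. *IEEE Trans. Inf. Theory*, 2009.

[19] P. Rathore, Z. Frangella, J. Yang, M. Dereziński, M. Udell. Have ASkotch: a neat solution for large-scale kernel ridge regression. arXiv:2407.10070.

[20] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inf. Theory*, 1981.

[21] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[22] S. Tu, S. Venkataraman, A. Wilson, A. Gittens, M. Jordan, B. Recht. Breaking locality accelerates block Gauss–Seidel. *ICML*, 2017.

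[23] G. Vitale, G. Meanti, M. Rando, B. Ayuso de Dios, L. Rosasco. BLOKS: scaling kernel solvers with sketched block preconditioning. arXiv:2610.13382, 2026.

[24] S. Wang, F. Roosta-Khorasani, P. Xu, M. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. *NeurIPS*, 2018.

[25] J. Xu. Iterative methods by space decomposition and subspace correction. *SIAM Review*, 1992.

[26] Y. Zhang, J. Duchi, M. Wainwright. Divide and conquer kernel ridge regression. *JMLR*, 2015.

## A Proofs

We use two published results.

*Matrix Bernstein inequality* [21]. Let $X_i$ be independent, symmetric, mean-zero $p\times p$ matrices with $\|X_i\|\le L$ and $\|\sum_i\mathbb EX_i^2\|\le v$. Then

$$\Pr\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le2p\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).$$

*Rank-one discrepancy* [10]. For any vectors $u_i$ there are signs $\xi_i\in\{\pm1\}$ with

$$\Big\|\sum_i\xi_iu_iu_i^\top\Big\|\le4\,\Big\|\sum_i\|u_i\|^2u_iu_i^\top\Big\|^{1/2}.$$

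Define

$$\psi_i=\big((C+\lambda)^{-1/2}\phi_i,\ n^{-1/2}\big)\in\mathcal H_n\oplus\mathbb R,\qquad\Gamma=\sum_i\psi_i\psi_i^\top .$$

The left side of (1) equals $\langle\phi_i,(C+\lambda)^{-1}\phi_i\rangle$, so $\|\psi_i\|^2\le2d/n$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\Gamma\|\le2$.

**Definition 2 (Regular pair).** For partitions $a,a'$ with $N_1,N_2$ blocks, put

$$z_i=\big(\sqrt{N_1}\,e_{a(i)}\oplus\sqrt{N_2}\,e_{a'(i)}\big)\otimes\psi_i,\qquad S=\sum_iz_iz_i^\top,\qquad \bar S=\begin{pmatrix}I&U\\U^\top&I\end{pmatrix}\otimes\Gamma,$$

where $U=\mathbf 1\mathbf 1^\top/\sqrt{N_1N_2}$. The pair is *$\varepsilon$-regular* if $\|S-\bar S\|\le\varepsilon$. Note that $\|\bar S\|\le4$.

**Lemma 1 (Regular partitions exist).** *In case (a) of Theorem 1, all pairs are $\varepsilon$-regular with probability at least $1-\delta$. In case (b), an $\varepsilon$-regular pair exists.*

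*Proof.* (a) The $z_i$ are independent, $\mathbb ES=\bar S$, and $\|z_i\|^2\le L:=4d/s$. Apply matrix Bernstein to $z_iz_i^\top-\mathbb Ez_iz_i^\top$, with $v=4L$ and $p\le4n^2$. A given pair fails with probability at most $8n^2\exp(-\varepsilon^2s/(36d))$. There are at most $R^2/2$ pairs.

(b) Start with $N_1=N_2=1$, where $S=\bar S$. We double $N_1$ and $N_2$ alternately.

Suppose that the current pair is $\varepsilon'$-regular with $\varepsilon'\le1$. To double $N_1$, choose signs $\xi_i$ and move point $i$ to the block $(a(i),\xi_i)$. Use the orthonormal basis $(e_{c,+}\pm e_{c,-})/\sqrt2$ for the new blocks. In this basis the new vectors are $z_i\oplus\xi_i\tilde z_i$, where $\tilde z_i=\sqrt{N_1}\,e_{a(i)}\otimes\psi_i$. Hence

$$S^{\rm new}-\bar S^{\rm new}=\begin{pmatrix}S-\bar S&Z\\Z^\top&S_{11}-I\otimes\Gamma\end{pmatrix},\qquad Z=\sum_i\xi_iz_i\tilde z_i^\top ,$$

where $S_{11}$ is the first diagonal block of $S$. So the new pair is $(\varepsilon'+\|Z\|)$-regular.

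The matrix $Z$ is an off-diagonal block of $\sum_i\xi_iu_iu_i^\top$, where $u_i=z_i\oplus\tilde z_i$. With $N'=\max(N_1,N_2)$, we have

$$\|u_i\|^2\le6N'd/n,\qquad\Big\|\sum_iu_iu_i^\top\Big\|\le\|S\|+\|S_{11}\|\le10 .$$

Rank-one discrepancy therefore gives signs with $\|Z\|\le31\sqrt{N'd/n}$. Doubling $N_2$ is symmetric.

Each value $N'\in\{1,2,4,\dots,N\}$ occurs at most twice. The total error is at most

$$\frac{62}{1-2^{-1/2}}\sqrt{Nd/n}\le212\sqrt{d/s}\le\varepsilon .$$

In particular, the condition $\varepsilon'\le1$ holds throughout. ∎

From now on, all pairs are $\varepsilon$-regular with $\varepsilon\le1/4$. For a family $g=(g_1,\dots,g_N)\in\mathcal H_n^N$, write

$$\bar g=\frac1N\sum_cg_c,\qquad|g|^2=\frac1N\sum_c\langle g_c,(C+\lambda)g_c\rangle,\qquad(V_jg)_i=g_{a_j(i)}(x_i).$$

Test $S-\bar S$ on the vectors $N^{-1/2}\sum_ce_c\otimes((C+\lambda)^{1/2}g_c,0)$. For all families $g,h$ and all $j\ne l$, this gives

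$$\Big|\langle V_jg,V_jh\rangle-\frac1N\sum_c\langle g_c,Ch_c\rangle\Big|\le\varepsilon|g||h|,\qquad\big|\langle V_jg,V_lh\rangle-\langle\bar g,C\bar h\rangle\big|\le\varepsilon|g||h| . \tag{7}$$

Families supported on one block give the first statement below. The last coordinate of $\psi_i$ gives the second:

$$(1-\varepsilon)(C+\lambda)\preceq NC_B+\lambda\preceq(1+\varepsilon)(C+\lambda),\qquad(1-\varepsilon)s\le|B|\le(1+\varepsilon)s. \tag{8}$$

### A.1 Proof of Theorem 1

**Step 1: the inverses as distances.** Work in the space $\mathcal E=\mathbb R^n\oplus\mathcal H_n\oplus(\mathcal H_n^N)^R$, which has one extra slot for each partition. Define

$$T_jg=\Big(V_jg,\ \sqrt\lambda\,\bar g,\ \sqrt{\lambda/N}\,(g_c-\bar g)_c\text{ in slot }j\Big),$$

with zeros in the other slots. Then $\|T_jg\|^2=\|V_jg\|^2+\frac\lambda N\sum_c\|g_c\|^2$, and (7) gives

$$\|T_jg\|^2\ge(1-\varepsilon)|g|^2. \tag{9}$$

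A constant family $g_c=w$ has the same image $T_0w=(\Phi w,\sqrt\lambda\,w,0)$ for every $j$, and $\|T_0w\|=|w|$. Let $\mathcal E_j$ be the range of $T_j$, so that $\mathcal E_0\subset\mathcal E_j$.

The optimal value of ridge regression, globally and block by block, gives for $u\in\mathbb R^n$

$$\lambda\,u^\top A^{-1}u=\min_w\big\{\|u-\Phi w\|^2+\lambda\|w\|^2\big\}=\operatorname{dist}^2\big((u,0),\mathcal E_0\big),$$

$$\lambda\,u^\top D_j^{-1}u=\min_g\Big\{\|u-V_jg\|^2+\frac\lambda N\sum_c\|g_c\|^2\Big\}=\operatorname{dist}^2\big((u,0),\mathcal E_j\big).$$

Let $\Pi_0$ be the orthogonal projection onto $\mathcal E_0$. For $j\ge1$, let $\Pi_j$ be the projection onto $\mathcal E_j\ominus\mathcal E_0$. With $v=(I-\Pi_0)(u,0)$, Pythagoras' theorem gives

$$\lambda\,u^\top A^{-1}u=\|v\|^2,\qquad\lambda\,u^\top D_j^{-1}u=\|v\|^2-\|\Pi_jv\|^2 . \tag{10}$$

This proves the upper bound in (3).

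**Step 2: the defects are nearly orthogonal.** Every element of $\mathcal E_j\ominus\mathcal E_0$ has the form $(I-\Pi_0)T_jg$ with $\bar g=0$. For such $g$, the first part of (7) gives

$$|\langle T_jg,T_0w\rangle|=|\langle V_jg,V_jw\rangle|\le\varepsilon|g||w| .$$

Hence $\|\Pi_0T_jg\|\le\varepsilon|g|$, and by (9),

$$\|(I-\Pi_0)T_jg\|^2\ge(1-\varepsilon-\varepsilon^2)|g|^2 .$$

If also $\bar h=0$ and $l\ne j$, the second part of (7) gives $|\langle T_jg,T_lh\rangle|=|\langle V_jg,V_lh\rangle|\le\varepsilon|g||h|$. After removing the components in $\mathcal E_0$, the inner product is at most $(\varepsilon+\varepsilon^2)|g||h|$ in absolute value. Therefore

$$\|\Pi_j\Pi_l\|\le\frac{\varepsilon+\varepsilon^2}{1-\varepsilon-\varepsilon^2}\le2\varepsilon . \tag{11}$$

**Step 3: proof of (3).** The norm of $\sum_{j\ge1}\Pi_j$ equals that of the block Gram matrix $(\Pi_j\Pi_l)_{j,l}$. By (11), it is at most $1+2\varepsilon(R-1)$. Averaging (10) over $j$ gives

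$$\lambda\,u^\top Mu\ge\Big(1-\frac{1+2\varepsilon(R-1)}R\Big)\|v\|^2=\Big(1-\frac1R\Big)(1-2\varepsilon)\,\lambda\,u^\top A^{-1}u .$$

Applied to any two of the partitions, the same argument gives

$$D_j^{-1}+D_l^{-1}\succeq(1-2\varepsilon)A^{-1}. \tag{12}$$

**Step 4: proof of (4).** Let $Fu=(I-\Pi_0)(\lambda^{-1/2}A^{1/2}u,0)$. By (10), $F$ is an isometry and

$$I-A^{1/2}D_j^{-1}A^{1/2}=F^\top\Pi_jF .$$

By counting dimensions, the range of $F$ is $(\mathbb R^n\oplus\mathcal H_n)\ominus\mathcal E_0$. On $\mathcal E_2\ominus\mathcal E_0$, the projection $FF^\top$ therefore only deletes slot 2, which is orthogonal to $\mathcal E_1$. Thus $\Pi_1FF^\top\Pi_2=\Pi_1\Pi_2$.

Conjugating by $A^{1/2}$ shows that the left side of (4) equals $\|F^\top\Pi_1\Pi_2F\|$, which is at most $2\varepsilon$ by (11). The block sizes are given by (8). ∎

### A.2 Proof of Theorem 2

Put $\omega=5R\rho^2$, and define

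$$\langle f,g\rangle_{\mathcal V}=\omega\langle f,g\rangle+\lambda^{-1}\langle f,Cg\rangle .$$

On $\mathcal H_n$ we have

$$\|f\|_*^2\le\|f\|_{\mathcal V}^2\le\omega\|f\|_*^2,\qquad\|f\|_{\mathcal V}^2\le\omega\big(\mu^{-1}+\lambda^{-1}\big)\|f\|_C^2 . \tag{13}$$

Let $p_{t,B}$ be the probability that update $t$ draws a given pair $(B,i)$. Set

$$H_B=P_BC_B,\qquad H_t=\sum_Bp_{t,B}H_B,\qquad\Lambda_t=\sum_Bp_{t,B}C_B .$$

The estimates that we need on these operators are Lemmas 2 and 3 in Appendix A.3.

Let $\Delta_t$ be update $t$, and let $\hat e_t=\hat f_t-f^*$ be the error that it reads. Write $\mathbb E_t$ for expectation given the earlier draws. Then $\mathbb E_t\Delta_t=-\eta H_t\hat e_t$. Define

$$E_j=f_{j\tau}-f^*,\qquad Y_j=\frac\tau n\,\mathbb E\|E_j\|_C^2,\qquad Z_j=\sum_{t\in I_j}\mathbb E\langle\hat e_t,\Lambda_t\hat e_t\rangle,\qquad Z_j'=Z_{j-1}+Z_j,$$

with $Z_{-1}=0$. We repeatedly use $\eta\lambda\tau/n\le\gamma$.

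**Step 1: displacement over two windows.** Let $c_t\in\{0,\pm1\}$ be deterministic and supported on $I_{j-1}\cup I_j$. Split each $\Delta_t$ into its conditional mean and a martingale difference. Apply Cauchy–Schwarz to the means and orthogonality to the differences. Lemma 3(c) and 3(d) give

$$\mathbb E\Big\|\sum_tc_t\Delta_t\Big\|_*^2\le\Big(4\tau\cdot\frac{8\lambda}{3n}+2\cdot\frac{16\lambda d}{9n}\Big)\eta^2Z_j'\le15\eta\gamma Z_j' . \tag{14}$$

By Definition 1, this applies to $\delta_t:=\hat e_t-E_j$ for every $t\in I_j$. It also applies to $E_{j+1}-E_j$.

**Step 2: residuals at the reads.** Write $\hat e_t=E_j+\delta_t$. Lemma 3(a) and (14) give

$$Z_j\le2R\rho Y_j+\frac{5\lambda\tau}n\cdot15\eta\gamma Z_j'\le2R\rho Y_j+75\gamma^2Z_j' .$$

If $75\gamma^2\le1/9$, this rearranges to

$$Z_j\le\tfrac94R\rho\,Y_j+\tfrac18Z_{j-1}. \tag{15}$$

**Step 3: progress in one window.** The vector $E_j$ is determined before any draw in $I_j$. Hence

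$$\mathbb E\|E_{j+1}\|_{\mathcal V}^2=\mathbb E\|E_j\|_{\mathcal V}^2-2\eta\sum_{t\in I_j}\mathbb E\langle E_j,H_tE_j\rangle_{\mathcal V}-2\eta\sum_{t\in I_j}\mathbb E\langle E_j,H_t\delta_t\rangle_{\mathcal V}+\mathbb E\|E_{j+1}-E_j\|_{\mathcal V}^2 .$$

Since $\sum_{t\in I_j}H_t=\frac\tau n\sum_Bw_BH_B$, Lemma 2 shows that the first sum is at least $Y_j/\rho$. By (13) and (14), the last term is at most $15\omega\eta\gamma Z_j'$.

The second sum has two parts. For the first, use Cauchy–Schwarz in the semi-inner product defined by $H_t$, then Lemma 3(a), 3(b) and (14):

$$\omega\sum_t\mathbb E|\langle E_j,H_t\delta_t\rangle|\le\omega\sqrt{R\rho Y_j}\,\Big(\frac{2\lambda\tau}n\cdot15\eta\gamma Z_j'\Big)^{1/2}\le\omega\gamma\sqrt{30R\rho\,Y_jZ_j'} .$$

For the other part, Lemma 3(a) and 3(c) give $\|H_t\delta_t\|_C^2\le\lambda\|H_t\delta_t\|_*^2\le\frac{20\lambda^3}{3n^2}\|\delta_t\|_*^2$. Therefore

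$$\frac1\lambda\sum_t\mathbb E|\langle E_j,CH_t\delta_t\rangle|\le\frac\tau n\big(\mathbb E\|E_j\|_C^2\big)^{1/2}\Big(\frac{20\lambda}3\cdot15\eta\gamma Z_j'\Big)^{1/2}\le10\gamma\sqrt{Y_jZ_j'} .$$

Put $c_1=\omega\sqrt{30R\rho}+10+15\omega$. Using $2\sqrt{Y_jZ_j'}\le Y_j+Z_j'$, we conclude that

$$\mathbb E\|E_{j+1}\|_{\mathcal V}^2\le\mathbb E\|E_j\|_{\mathcal V}^2-\frac{2\eta}\rho Y_j+c_1\eta\gamma\,(Y_j+Z_{j-1}+Z_j). \tag{16}$$

**Step 4: the potential.** Take $\gamma_0=1/(c_1\rho(1+12R\rho))$, which satisfies $75\gamma_0^2\le1/9$. Define

$$\Psi_j=\mathbb E\|E_j\|_{\mathcal V}^2+4c_1\eta\gamma Z_{j-1}.$$

By (15), $5Z_j\le12R\rho Y_j+\frac58Z_{j-1}$. Substituting this into (16) gives

$$\Psi_{j+1}\le\mathbb E\|E_j\|_{\mathcal V}^2-\frac\eta\rho Y_j+2c_1\eta\gamma Z_{j-1}. \tag{17}$$

By (13), $\frac\eta\rho Y_j\ge\theta\,\mathbb E\|E_j\|_{\mathcal V}^2$, where

$$\theta=\frac{\gamma\tau}{\rho\,\omega\,b\,(1+\lambda/\mu)}\le\frac12 .$$

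Thus $\Psi_{j+1}\le(1-\theta)\Psi_j$. Since $\Psi_0\le\omega\|f^*\|_*^2$, this proves (5).

Summing (17) gives $\frac\eta\rho\sum_{j<J}Y_j\le\Psi_0$. Now $Y_j=2\tau\,\mathbb E\mathcal L(f_{j\tau})$ and $\lambda\|f^*\|_*^2=\lambda\|f^*\|_{\mathcal H}^2+\|y\|^2$, which proves (6). ∎

### A.3 Results for the local preconditioners

Here $\varepsilon=1/4$. The definition of $P_B$ gives

$$H_B=\frac\lambda N(I-P_B),\qquad0\preceq H_B\preceq C_B,\qquad H_B\preceq\frac\lambda NI . \tag{18}$$

The next lemma supplies one Lyapunov function for all processor speeds. It is the only place in the proof of Theorem 2 where the second partition is used.

**Lemma 2 (Drift).** *If the weights $w_B\ge0$ satisfy Condition 3 of Definition 1, then for every $f\in\mathcal H_n$,*

$$\Big\langle f,\sum_Bw_BH_Bf\Big\rangle_{\mathcal V}\ge\frac1\rho\|f\|_C^2 .$$

*Proof.* Let $u=\Phi f$ and $Q=\lambda u^\top A^{-1}u$. For each partition,

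$$\sum_{B\in a_j}\langle f,H_Bf\rangle=\lambda u^\top D_j^{-1}u .$$

Two partitions have all weights at least $1/\rho$, so (12) gives

$$\sum_Bw_B\langle f,H_Bf\rangle\ge\frac Q{2\rho}. \tag{19}$$

Next fix a partition $j$. In Step 1 of Appendix A.1, the minimizing family is $g_B=f-P_Bf$. Let $w$ be the global minimizer. Then $T_j(g-w)=\Pi_jv$, so (9) and (10) give $|g-w|^2\le\frac43Q$. Also $\|f-w\|_C^2=\|u-\Phi w\|^2\le Q$. Since $P_Bf=(f-w)-(g_B-w)$, the triangle inequality gives

$$\frac1N\sum_{B\in a_j}\|P_Bf\|_C^2\le\big(1+\sqrt{4/3}\big)^2Q\le5Q .$$

By (18) and $\langle f,CP_Bf\rangle\le\frac12(\|f\|_C^2+\|P_Bf\|_C^2)$,

$$\frac1\lambda\sum_Bw_B\langle f,CH_Bf\rangle\ge\frac1{2N}\sum_Bw_B\big(\|f\|_C^2-\|P_Bf\|_C^2\big)\ge\frac1\rho\|f\|_C^2-\frac{5R\rho}2Q .$$

Adding $\omega=5R\rho^2$ times (19) cancels the last term. ∎

**Lemma 3 (Size of an update).** *For every $t$, every window $I_j$ and every $f\in\mathcal H_n$:*

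*(a) $\sum_{t\in I_j}\Lambda_t\preceq R\rho\frac\tau nC$ and $\langle f,\Lambda_tf\rangle\le\frac{5\lambda}{2n}\|f\|_*^2$.*

*(b) $0\preceq H_t\preceq\Lambda_t$ and $H_t\preceq\frac{2\lambda}nI$.*

*(c) $\|H_tf\|_*^2\le\frac{8\lambda}{3n}\langle f,\Lambda_tf\rangle$.*

*(d) $\mathbb E_t\|\Delta_t\|_*^2\le\eta^2\frac{16\lambda d}{9n}\langle\hat e_t,\Lambda_t\hat e_t\rangle$.*

*Proof.* We have $\sum_Bp_{t,B}|B|=1$ and $|B|\ge s/2$, so $\sum_Bp_{t,B}\le2N/n$. Let $\Omega=(C+\lambda)/\lambda$ be the operator that defines $\|\cdot\|_*$. By (8),

$$C_B\preceq\frac{5\lambda}{4N}\Omega,\qquad P_B\Omega P_B\preceq\frac43P_B\preceq\frac{16}9\Omega^{-1}. \tag{20}$$

The first claim of (a) follows from $w_B\le\rho$ and $\sum_BC_B=RC$. The second follows from (20). Part (b) follows from (18).

For (c), equations (18) and (20) give

$$\|H_Bf\|_*^2\le\frac43\langle f,C_BP_BC_Bf\rangle\le\frac{4\lambda}{3N}\langle f,C_Bf\rangle .$$

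Now apply Cauchy–Schwarz with the weights $p_{t,B}$.

For (d), equations (1) and (20) give $\|P_B\phi_i\|_*^2\le\frac{16\lambda d}{9n}$. The conditional mean of the squared residual is $\langle\hat e_t,\Lambda_t\hat e_t\rangle$. ∎

### A.4 Lower bounds

**Proof of Proposition 1.** *Case 1.* Let $B_1,B_2$ be two shards, and put $v_\pm=\mathbf 1_{B_1}\pm\mathbf 1_{B_2}$. These vectors have the same $P^{-1}$-norm, while

$$\frac{v_+^\top Kv_+}{v_-^\top Kv_-}=1+\frac{2(1-\mu)n}{G\mu}.$$

The extreme eigenvalues of $PK$ are the extreme values of $v^\top Kv/v^\top P^{-1}v$, so their ratio is at least $\kappa$.

*Case 2.* Let $S_r\subset B_r$ be the Nyström sample of processor $r$. The matrix $K_{S_rS_r}$ has top eigenvalue $\sigma=\mu+(1-\mu)s_0$, and all its other eigenvalues equal $\mu$. Equations (9)–(12) of [8] therefore give the diagonal blocks

$$P_r=I-\frac{1-\mu/\sigma}{\sigma s_0}\,\mathbf 1_{S_r}\mathbf 1_{S_r}^\top K_{B_rB_r}.$$

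In particular, $P_r\mathbf 1_{S_r}=(\mu/\sigma)\mathbf 1_{S_r}$. The matrix $K$ acts as $\mu$ on vectors with zero sum. Hence $\mathbf 1_{S_1}-\mathbf 1_{S_2}$ is an eigenvector of $PK$ with eigenvalue $\mu^2/\sigma$. For distinct $i,j\in B_1\setminus S_1$, the vector $e_i-e_j$ is an eigenvector with eigenvalue $\mu$. The ratio is $\sigma/\mu=\kappa$.

In both cases, for positive numbers $\nu_1\ge\kappa\nu_2$ and any $\eta'$,

$$\max\big(|1-\eta'\nu_1|,|1-\eta'\nu_2|\big)\ge\frac{\kappa-1}{\kappa+1}\ge1-\frac2\kappa .\qquad∎$$

**Proof of Remark 2.** In each example we fix $\lambda$ and let $\beta\to\infty$.

*The constant.* Take $K=\beta\mathbf 1\mathbf 1^\top$, so that $d=1$, and let $N\ge2$. Let $u\ne0$ have zero sum and be constant on the blocks of the first partition. Then $u^\top A^{-1}u=\|u\|^2/\lambda$ and $u^\top D_1^{-1}u\to0$. Since $D_j^{-1}\preceq A^{-1}$ for the other partitions, no constant above $1-1/R$ is possible.

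*Blocks must exceed $d$.* Let $d<n$ be odd. Let $K$ be $\beta$ times the orthogonal projection onto trigonometric polynomials of degree at most $(d-1)/2$, evaluated at $n$ equispaced points. Its leverage scores are at most $d/n$. Every principal submatrix of size at most $d$ is nonsingular. With blocks of that size, $M\to0$, while $\|A^{-1}\|=1/\lambda$.

*The logarithm for random partitions.* Let $K$ be block diagonal, with $d=n/t$ clusters of size $t$ and each cluster matrix equal to $\beta\mathbf 1\mathbf 1^\top$. Then (1) holds. Choose $N\ge2$ and $2\le t\le\sqrt n$ with $t/N=s/d\le\frac1{10}\log n$.

Call a point *isolated* if neither of its two blocks contains another point of its cluster. The first point of a cluster is isolated with probability

$$(1-1/N)^{2(t-1)}\ge e^{-4t/N}\ge n^{-0.4}.$$

These events are independent over at least $\sqrt n$ clusters. So an isolated point $i$ exists with probability at least $1-\exp(-n^{0.1})$. At that point $M_{ii}=1/(N\beta+\lambda)\to0$, while $(A^{-1})_{ii}\ge(1-1/t)/\lambda$. ∎
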